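# A sketched shrinkage method for sparse recovery: near-optimal matrix–vector complexity from the tails of the solution and the spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many products with $A$ and $A^\top$ are needed to minimize $\frac12\|Ax-b\|^2+\mu\|x\|_1$ for an arbitrary $A\in\mathbb R^{m\times n}$ with $m\le n$. After $k$ steps, FISTA has error $O(\lambda_1\|x^*\|^2/k^2)$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $A^\top A$ and $x^*$ is a minimizer. For $k\le n/2$, we give a randomized method that uses $O(k\log n)$ products and, with high probability, has error
$$O\Big(\lambda_{k+1}\big(\sigma_k(x^*)^2+n^{-k}\|x^*\|^2\big)/k^2\Big).$$
Here $\sigma_k(x^*)$ is the norm of $x^*$ with its $k$ largest entries deleted. No restricted isometry or conditioning assumption is made. In high dimension, a lower bound matches this estimate for every prescribed decay of the solution and the spectrum, up to the logarithm in the number of products and the exponentially small term. In particular, for minimizers in an $\ell_p$ ball, the optimal error after $N$ products has order $N^{-1-2/p}$ up to logarithms, including the compressible range $0<p<1$. Deterministic methods cannot improve on the exponent $3$ in that range. These are oracle complexity results: the subproblems are solved exactly, and their size is exponential in $k$.

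**Keywords** $\ell_1$-minimization · Compressed sensing · Best $k$-term approximation · Acceleration · Sketching · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05 · 68W20

## 1 Introduction

A standard model for sparse recovery is
$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+h(x),\qquad f(x):=\tfrac12\|Ax-b\|^2,\tag{1}$$
where $A\in\mathbb R^{m\times n}$, $m\le n$, and $h$ is a convex regularizer. The main case is *basis pursuit denoising*, or the *Lasso*,
$$h(x)=\mu\|x\|_1,\qquad \mu\ge0.\tag{2}$$
In compressed sensing and image deblurring, $A$ is applied as an operator, and solvers are compared by their number of products with $A$ and $A^\top$. Started at zero, FISTA [3] guarantees
$$F(x_k)-F^*\le 2\lambda_1\|x^*\|^2/k^2.\tag{3}$$
This bound gains nothing from sparsity.

Esmaeili, Shabani and Kimiaei [8] sought a faster method by combining shrinkage with conjugate gradient (CG) directions. Two properties of CG show what such a combination might achieve. For $h=0$, CG disposes of the $k$ largest eigenvalues in $k$ extra steps [2]. Given the signs and the support of a $k$-sparse solution, it finishes in $k$ steps, however large the entries and however ill-conditioned the columns.

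In practice the support is unknown and signals are only nearly sparse. The test signals of [8], for example, are sparse vectors with a dense perturbation. We therefore ask whether a method can converge at the accelerated rate while paying only for the small entries of the solution, for every matrix.

**Contribution** We answer this question in terms of the number of products.

1. For $k\le n/2$, the *sketched shrinkage acceleration* method (SSA) uses $O(k\log(n/\delta))$ products and, with probability at least $1-\delta$, returns $\hat x$ with
$$F(\hat x)-F^*\le \frac{C\lambda_{k+1}}{k^2}\Big(\sigma_k(x^*)^2+n^{-k}\|x^*\|^2\Big).\tag{4}$$
This holds for (2) and for the wider class of regularizers in (H1) below. It is a case of an inequality that compares $\hat x$ with every vector, so it also applies when only a near-minimizer is compressible (Theorem 1).
2. For every prescribed decay of $\sigma_j(x^*)$ and $\lambda_j$, the bound (4) is optimal up to the logarithm in the number $N$ of products and the term $n^{-k}\|x^*\|^2$, provided that $n\ge22(N+1)$ (Theorem 3). This gives the exponent $1+2/p$ for $\ell_p$ balls with any $0<p\le2$.
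3. Randomization is necessary. In dimension $O(N\log N)$, every deterministic method has worst-case error at least of order $N^{-3}\log^{-2}N$, even when there is a $1$-sparse minimizer (Theorem 4).

SSA has two limitations. Its subproblems involve $\binom n{2k}$ supports, so we claim no gain in running time. It also applies $A^\top$ to random vectors, so it uses more than gradients of $f$.

**Organization** Section 2 discusses earlier work, and Sect. 3 collects known facts on sketching. The method is described in Sect. 4 and analyzed in Sect. 5. Section 6 contains the lower bounds, and Sect. 7 concludes.

**Preliminaries** We use the following definitions.

**Definition 1** A *method with $N$ products* is given $b$, $h$ and the dimensions. It adaptively makes at most $N$ queries, each a *right query* $v\mapsto Av$ or a *left query* $v\mapsto A^\top v$, and returns a point $\hat x$. All other computation is exact and free.

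**Definition 2** For $u\in\mathbb R^n$, let $u^{[k]}$ keep $k$ entries of $u$ of largest modulus and set the others to zero. The *best $k$-term approximation error* is $\sigma_k(u):=\|u-u^{[k]}\|$.

**Definition 3** The *Gaussian width* of $\mathcal T\subset\mathbb R^m$ is $\mathcal W(\mathcal T):=\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle$, where $g\sim\mathcal N(0,I)$. The *Bregman distance* of a differentiable convex function $\omega$ is
$$D_\omega(w,w'):=\omega(w)-\omega(w')-\langle\nabla\omega(w'),w-w'\rangle.$$

If $P-\omega$ is convex and $w^*$ minimizes $P$, then the optimality condition gives
$$P(w)-P(w^*)\ge D_\omega(w,w^*).\tag{5}$$
In particular,
$$F(x)-F^*\ge\tfrac12\|A(x-x^*)\|^2.\tag{6}$$

**Notation** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|x\|_0$ counts nonzero entries. The eigenvalues of $A^\top A$ are $\lambda_1\ge\lambda_2\ge\cdots$. We write $\mathbb R^S$ for the vectors supported in $S$, and $\Pi_V$ for the orthogonal projector onto $V$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

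## 2 Related algorithms

(i) GSCG [8] combines the shrinkage direction with the previous direction. It has an $O(1/k)$ rate, and an $R$-linear rate under strong convexity. FISTA [3] has the rate (3). Our outer iteration is the accelerated scheme with accumulated gradients of Nesterov [13] and Tseng [18].

(ii) Proximal gradient and homotopy methods converge linearly under restricted eigenvalue conditions [1, 20]. In [1] this includes nearly sparse signals, up to a statistical tolerance. Bounds in terms of $\sigma_k$ are the standard measure of *recovery* error for suitably designed matrices [5]. The bound (4) concerns the *optimization* error for an arbitrary matrix.

(iii) The closest rates are recent. Ouyang [15] obtained $O(N^{-3})$ for convex quadratics on the $\ell_1$ ball. Loginov et al. [12] obtained $O(N^{-1-2/p})$ for quadratics on $\ell_p$ balls with $1\le p<2$, and the exponent $3$ for smooth convex functions on the $\ell_1$ ball. Their methods for quadratics are deterministic, use only gradients, and lose no logarithm. For least squares, (4) recovers these exponents and continues past $p=1$, where the balls are no longer convex. Karmarkar, O'Carroll and Sidford [10] improve on classical acceleration for matrix games by learning the matrix from products.

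(iv) The iterative Hessian sketch of Pilanci and Wainwright [16] combines exact gradients with a sketched quadratic term. Its sketch size is the squared Gaussian width of a transformed tangent cone, which for the Lasso is bounded under sparsity and restricted eigenvalue assumptions. Both of our inner iterations are of this type.

(v) Squared block norms with exponent near one are classical prox-functions [14]. Adding noise to limit the effects of adaptivity is familiar from adaptive data analysis [7].

(vi) Braverman et al. [4] used Gaussian matrices to prove gradient lower bounds that are nearly linear in the dimension. Two-sided queries are treated in [6] and, for Gaussian matrices, by Wu and Fang [19]. Theorem 2 is a bound of this kind, and we give a short direct proof of the form needed here.

The main new step is a prox-function that contains the *unknown* quadratic form of $A$. We show that one sketch with $O(k\log n)$ rows solves all of its subproblems, although their solutions are dense and are chosen adaptively.

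## 3 Review of sketching and deflation

A *sketch with $d$ rows* is a $d\times m$ matrix $G$ with independent $\mathcal N(0,1/d)$ entries. Forming $GA$ takes $d$ left queries.

**Lemma 1** *Let $\mathcal T$ be a subset of the unit ball of $\mathbb R^m$, let $0<\beta<1$, and let $d\ge C(\mathcal W(\mathcal T)^2+\log(2/\beta))$. With probability at least $1-\beta$,*
$$|\langle v,(G^\top G-I)v'\rangle|\le\tfrac1{40}\qquad\text{for all }v,v'\in\mathcal T.$$

*Proof* The deviation inequality of [11] states that, for bounded $\mathcal U$ and $t\ge1$, with probability at least $1-2e^{-t^2}$,
$$\sup_{v\in\mathcal U}\big|\|Gv\|-\|v\|\big|\le Cd^{-1/2}\Big(\mathcal W(\mathcal U)+t\sup_{v\in\mathcal U}\|v\|\Big).$$
The sets $\mathcal T\pm\mathcal T$ have width $2\mathcal W(\mathcal T)$ and radius at most $2$. Apply the inequality to both and use the polarization identity. □

**Lemma 2** *Let $1\le k\le n/2$, $0<\delta\le\frac12$ and $d\ge C(k\log n+\log(1/\delta))$. With probability at least $1-\delta/4$, a sketch $G_0$ satisfies*
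$$\big|\|G_0Av\|^2-\|Av\|^2\big|\le\tfrac1{40}\|Av\|^2\qquad\text{whenever }\|v\|_0\le2k.\tag{7}$$

*Proof* Apply Lemma 1 to the unit vectors in the subspaces $A\mathbb R^S$ with $|S|=2k$. By Gaussian concentration, this set has width at most $\sqrt{2k}+\big(2\ln\binom n{2k}\big)^{1/2}$. □

The next lemma is the usual analysis of randomized subspace iteration [9].

**Lemma 3** *Let $m\le n$, $1\le k\le n/2$ and $0<\delta\le\frac12$. With $O(k\log(n/\delta))$ products one can compute an orthogonal projector $\Pi$, the matrix $\Pi A$ and a number $L$ such that, with probability at least $1-\delta/4$,*
$$\|(I-\Pi)A\|^2\le L\le8\lambda_{k+1}.\tag{8}$$

*Proof* If $k\ge m$, take $\Pi=I$ and $L=0$. Otherwise let $H:=AA^\top$, let $\Omega$ be an $m\times k$ standard Gaussian matrix, and put $j:=\lceil C\log(n/\delta)\rceil$. Let $\Pi$ project onto the range of $H^j\Omega$.

In an ordered eigenbasis of $H$, split $\Omega$ into its first $k$ rows $\Omega_1$ and the remaining rows $\Omega_2$. The identity $(I-\Pi)H^j\Omega\Omega_1^{-1}=0$ gives
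$$\|(I-\Pi)H^j\|\le\lambda_{k+1}^j\big(1+\|\Omega_2\|\|\Omega_1^{-1}\|\big).$$
The norm of each row of $\Omega_1^{-1}$ is the reciprocal of the modulus of a standard normal variable, and $\mathbb E\|\Omega_2\|^2\le mk$. Hence the last factor is at most $2^j$ with probability at least $1-\delta/8$. For a unit vector $v$ with $\Pi v=0$, Jensen's inequality then gives $\langle v,Hv\rangle\le\|H^jv\|^{1/j}\le2\lambda_{k+1}$.

Put $H':=(I-\Pi)H(I-\Pi)$ and $L:=2\|(H')^jg\|^{1/j}$ for a new standard Gaussian vector $g$. With probability at least $1-\delta/8$, we have $\|g\|\le2^j$, and the component of $g$ along a top eigenvector of $H'$ has modulus at least $2^{-j}$. Then $\|H'\|\le L\le4\|H'\|$, which proves (8). □

## 4 Our method

The method takes positive integers $k,K,T$ and a failure probability $\delta$. With a sufficiently large absolute constant $C_0$, set
$$J:=\lceil\log_2(24nT^4/\delta)\rceil,\qquad \eta:=2^{-J},\qquad d:=\lceil C_0(k\log n+\log(T/\delta))\rceil.\tag{9}$$
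We first apply Lemma 3 and make the simultaneous replacements
$$A\leftarrow(I-\Pi)A,\qquad b\leftarrow(I-\Pi)b,\qquad h(x)\leftarrow h(x)+\tfrac12\|\Pi(Ax-b)\|^2.\tag{10}$$
They leave $F$ unchanged. The new $h$ is known, and a product with the new $A$ or $A^\top$ costs one query. Until Sect. 5.1, the symbols $A,b,f,h$ refer to these deflated data, so that $\|A\|^2\le L$ when (8) holds. We then draw independent sketches $G_0$ and $G_1$ with $d$ rows.

### 4.1 Sketched shrinkage steps

The first stage finds a sparse center. Starting from $v_0:=0$, it computes
$$(v_{j+1},z_{j+1})\in\operatorname*{argmin}_{\|v\|_0\le k,\ z\in\mathbb R^n}\Big\{Q_j(v,z)+80L\|z\|^2\Big\},\tag{11}$$
where
$$Q_j(v,z):=f(v_j)+\langle\nabla f(v_j),v+z-v_j\rangle+\tfrac12\|G_0A(v-v_j)\|^2+h(v+z).$$
For $h=\mu\|\cdot\|_1$ and fixed $v$, the minimization over $z$ is a shrinkage step. We set $\bar x:=v_K$.

This stage reduces $\|A(\bar x-x^*)\|^2$ to order $L\sigma_k(x^*)^2$. It gives no control of $\|\bar x-x^*\|$, so restarting FISTA at $\bar x$ does not supply the missing factor $k^{-2}$. The second stage therefore works in a different geometry.

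### 4.2 The prox-function and its subproblem

Let $S$ range over the $M:=\binom n{2k}$ subsets of $\{1,\dots,n\}$ of size $2k$. We use the variable $w=(y,z)$, where $y=(y_S)_S$, $y_S\in\mathbb R^S$ and $z\in\mathbb R^n$. Put
$$Ey:=\sum_Sy_S,\qquad B:=AE,\qquad x(w):=\bar x+Ey+z.$$
With $q:=2+2\ln M$ and $q':=q/(q-1)$, define
$$\psi(y):=\frac12\Big(\sum_S\|G_0Ay_S\|^{q'}\Big)^{2/q'},\qquad \omega(w):=\frac12\|By\|^2+\psi(y)+\frac L2\|z\|^2.\tag{12}$$
The function $\omega$ is convex and differentiable, and $|w|:=\omega(w)^{1/2}$ is a seminorm. We write $D:=D_\omega$.

The first and third terms of $\omega$ dominate the curvature of $f$. The first term is unknown, and the role of $\psi$ is to allow its replacement by a sketch. A function $P$ that equals $\omega$ plus a known convex function is minimized approximately as follows.

**Procedure** Sketched prox, $\mathrm{SP}(P)$

1. Set $w^0=(y^0,z^0):=0$.
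2. For $j=0,\dots,J-1$, let $w^{j+1}$ minimize
$$\widetilde P_j(w):=P(w)-\tfrac12\|B(y-y^j)\|^2+\tfrac12\|G_1B(y-y^j)\|^2.$$
3. Return $w^J$.

The unknown quadratic cancels in $\widetilde P_j$, leaving a linear term with coefficient $E^\top A^\top AEy^j$. Thus $\widetilde P_j$ is convex, and two products determine it up to a constant. Throughout, ties are broken by a fixed measurable rule.

### 4.3 New algorithm

Put $\phi(s):=\frac12\|s-b\|^2$ and
$$a_t:=\frac t{16},\qquad \Lambda_t:=\sum_{i=1}^ta_i=\frac{t(t+1)}{32},\qquad \alpha_t:=\frac{a_t}{\Lambda_t}=\frac2{t+1}.$$

**Algorithm 1: SSA** (sketched shrinkage acceleration)

*Input:* $k,K,T,\delta$.

1. Compute $\Pi$ and $L$ by Lemma 3 and apply (10). If $L=0$, return a minimizer of $h$.
2. Form $G_0A$ and $G_1A$. Compute $\bar x$ by $K$ steps of (11).
3. Set $w_0:=0$, $x_0:=\bar x$ and $P_0:=\omega$.
4. For $t=1,\dots,T$:
   - (a) Draw $s_t$ uniformly from the ball in $\mathbb R^m$ with center $A\big((1-\alpha_t)x_{t-1}+\alpha_tx(w_{t-1})\big)$ and radius $T^{-3}\max_{i<t}|w_i|$.
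   - (b) Set $\ell_t(x):=\phi(s_t)+\langle\nabla\phi(s_t),Ax-s_t\rangle+h(x)$ and $P_t(w):=P_{t-1}(w)+a_t\ell_t(x(w))$.
   - (c) Set $w_t:=\mathrm{SP}(P_t)$ and $x_t:=(1-\alpha_t)x_{t-1}+\alpha_tx(w_t)$.

*Output:* $\hat x:=x_T$.

Each pass through Step 4 takes at most $2J+3$ products. The perturbation in Step 4(a) hides the errors of SP, which are the only way in which $G_1$ can influence later subproblems.

## 5 Convergence analysis

We make two assumptions.

**(H1)** $h(0)<\infty$, and $h$ is the composition of a linear map with a proper, lower semicontinuous, convex function that has bounded level sets.

**(H2)** $m\le n$, $1\le k\le n/2$ and $0<\delta\le\frac12$.

Assumption (H1) covers (2), total variation and indicators of norm balls. It is preserved by (10), and it implies that $F$ has a minimizer.

In Lemmas 4–9 we fix the deflation and $G_0$, and assume that (7) and (8) hold with $L>0$. On the exceptional event, the algorithm may return $0$ if a subproblem has no solution.

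**Lemma 4** *Problem (11) and the functions $P_t$ and $\widetilde P_j$ have minimizers. Moreover, for all $w,w'$,*
$$\|A(x(w)-x(w'))\|^2\le4D(w,w'),\qquad (|w|-|w'|)^2\le D(w,w'),\qquad D(0,w)=|w|^2.\tag{13}$$

*Proof* Write $h(x)=h_0(\Phi x)$ as in (H1). By (7), $Ay_S$ is a linear function of $G_0Ay_S$. Hence $P_t$ with $t\ge1$ and $\widetilde P_j$ are coercive, lower semicontinuous functions of the affine image $\big((G_0Ay_S)_S,z,\Phi x(w)\big)$ of $w$. They are finite when $x(w)=0$, so they attain their minima. The same argument applies to (11) for each support of $v$, and $P_0$ is minimized at $0$.

The first inequality in (13) follows from $\|A\|^2\le L$ and
$$D(w,w')=\tfrac12\|B(y-y')\|^2+D_\psi(y,y')+\tfrac L2\|z-z'\|^2.\tag{14}$$
Since $\omega$ is a squared seminorm, $\langle\nabla\omega(w'),w'\rangle=2|w'|^2$ and $\langle\nabla\omega(w'),w\rangle\le2|w'||w|$. These give the other two claims. □

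**Lemma 5** *Let $F(u)<\infty$ and $\Gamma:=L\sigma_k(u)^2+F(u)-F^*$. For every minimizer $x^*$,*
$$\|A(u^{[k]}-\bar x)\|^2\le2^{1-K}\|Ax^*\|^2+C\Gamma.$$

*Proof* For $k$-sparse $v$, we have
$$F(v+z)-Q_j(v,z)=\tfrac12\|A(v-v_j)+Az\|^2-\tfrac12\|G_0A(v-v_j)\|^2.$$
By (7) and Young's inequality, the modulus of this difference is at most $\frac1{40}\|A(v-v_j)\|^2+40L\|z\|^2$. Comparing the minimizer $(v,z)=(v_{j+1},z_{j+1})$ of (11) with $(u^{[k]},u-u^{[k]})$ therefore gives
$$F(v+z)-F^*+40L\|z\|^2\le120\Gamma+\tfrac1{40}\Big(\|A(u^{[k]}-v_j)\|^2+\|A(v-v_j)\|^2\Big).$$
Put $\epsilon_j:=\|A(v_j-x^*)\|^2$. By (6),
$$\epsilon_{j+1}\le4\big(F(v+z)-F^*\big)+2L\|z\|^2,\qquad \|A(u^{[k]}-x^*)\|^2\le4\Gamma.$$
Consequently $\epsilon_{j+1}\le480\Gamma+\frac1{10}(8\Gamma+4\epsilon_j+2\epsilon_{j+1})$, that is, $\epsilon_{j+1}\le\frac12\epsilon_j+601\Gamma$. Hence $\epsilon_K\le2^{-K}\|Ax^*\|^2+1202\Gamma$. The claim follows from $\|A(u^{[k]}-\bar x)\|^2\le2\epsilon_K+8\Gamma$. □

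The next lemma is the central estimate. Around any point, sparse or dense, a Bregman ball obeys the same width bound as a set of $2k$-sparse vectors.

**Lemma 6** *For every $w^*=(y^*,z^*)$ and $r>0$, the set*
$$\mathcal T_r:=\{B(y-y^*):D(w,w^*)\le r^2\}$$
*lies in the ball of radius $\sqrt2\,r$ and satisfies $\mathcal W(\mathcal T_r)\le4r\sqrt{q+2k}$.*

*Proof* The radius bound follows from (14). For the width, we first prove a moment inequality. If $\xi$ is a centered Gaussian vector in a Euclidean space of dimension at most $2k$, with covariance $\Sigma\preceq\tau I$, then for every fixed $\theta$,
$$\big(\mathbb E\|\theta+\xi\|^q\big)^{2/q}\le\|\theta\|^2+\tau(q+2k).\tag{15}$$
Indeed, put $\varphi(t):=\mathbb E\|\theta+\sqrt t\,\xi\|^q$. The Hessian of $\|\cdot\|^q$ is positive semidefinite, with trace at most $q(q+2k)\|\cdot\|^{q-2}$. Gaussian integration by parts and Hölder's inequality give $\varphi'\le\frac\tau2q(q+2k)\varphi^{1-2/q}$. Integration over $[0,1]$ proves (15).

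Let $X_S:=G_0A\mathbb R^S$. On $\prod_SX_S$, let $\|\cdot\|_{q'}$ and $\|\cdot\|_q$ denote the corresponding norms of the vector of block lengths. The conjugate of $\Psi:=\frac12\|\cdot\|_{q'}^2$ is $\frac12\|\cdot\|_q^2$. Put $\zeta:=(G_0Ay_S)_S$, define $\zeta^*$ in the same way, and let $\theta:=\nabla\Psi(\zeta^*)$. Then $D_\psi(y,y^*)=D_\Psi(\zeta,\zeta^*)$.

By (7), there are linear maps $U_S:X_S\to\mathbb R^m$ with $Ay_S=U_S\zeta_S$ and $\|U_S\|^2\le2$. For $\gamma>0$ and $g\sim\mathcal N(0,I_m)$, put $\xi_S:=\gamma U_S^\top g$. Fenchel's inequality gives
$$\gamma\langle g,B(y-y^*)\rangle=\langle\xi,\zeta-\zeta^*\rangle\le D_\psi(y,y^*)+\tfrac12\|\theta+\xi\|_q^2-\tfrac12\|\theta\|_q^2-\langle\xi,\zeta^*\rangle.\tag{16}$$
Each $\xi_S$ has covariance at most $2\gamma^2I$. Put $\kappa:=2\gamma^2(q+2k)$. Jensen's inequality, (15) and the triangle inequality in $\ell_{q/2}$ yield
$$\mathbb E\|\theta+\xi\|_q^2\le\Big(\sum_S\big(\|\theta_S\|^2+\kappa\big)^{q/2}\Big)^{2/q}\le\|\theta\|_q^2+\kappa M^{2/q}\le\|\theta\|_q^2+e\kappa.$$
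No independence between the blocks is needed here.

Take the supremum in (16) over $D(w,w^*)\le r^2$, and then the expectation. We obtain $\gamma\mathcal W(\mathcal T_r)\le r^2+e\gamma^2(q+2k)$. The choice $\gamma=r/\sqrt{e(q+2k)}$ completes the proof. □

**Lemma 7** *Fix $s_1,\dots,s_t$, and let $w^*$ minimize the resulting function $P=P_t$. With probability at least $1-\delta/(4T)$ over $G_1$,*
$$P(\mathrm{SP}(P))-P(w^*)\le\eta^2|w^*|^2.$$

*Proof* Suppose first that $r_0:=|w^*|>0$. Put $r_j:=2^{-j}r_0$ and $\Xi:=G_1^\top G_1-I$. Since $q+2k=O(k\log n)$, Lemmas 1 and 6, the choice (9) and a union bound show that, with the stated probability,
$$|\langle v,\Xi v'\rangle|\le r_j^2/20\qquad\text{for all }v,v'\in\mathcal T_{r_j},\quad 0\le j<J.\tag{17}$$

We prove by induction that $D(w^j,w^*)\le r_j^2$. The case $j=0$ is in (13). Assume the bound for $j$. Let $D(w,w^*)\le r_j^2$, and put $v:=B(y-y^*)$ and $v':=B(y^j-y^*)$. Then
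$$\widetilde P_j(w)-\widetilde P_j(w^*)=P(w)-P(w^*)+\tfrac12\langle v,\Xi v\rangle-\langle v,\Xi v'\rangle\ge P(w)-P(w^*)-\tfrac3{40}r_j^2.\tag{18}$$
If $D(w^{j+1},w^*)>r_j^2/4$, the segment from $w^*$ to $w^{j+1}$ contains a point $w$ with $D(w,w^*)=r_j^2/4$. At this point the left side of (18) is nonpositive by convexity, while the right side is positive by (5). This contradiction completes the induction.

We may now take $w=w^{j+1}$ in (18), which gives $P(w^{j+1})-P(w^*)\le\frac3{40}r_j^2\le r_{j+1}^2$. The case $j=J-1$ is the claim.

If $|w^*|=0$, then $D(w,w^*)=|w|^2$ and $\mathcal T_r=r\mathcal T_1$. The event (17) for one radius then holds for all radii. The argument applies to every $r_0>0$, and we let $r_0\downarrow0$. □

Lemma 7 does not apply directly to SSA, because the points $s_t$ depend on $G_1$. The next lemma removes this dependence. Let $w_t^*$ be an exact minimizer of $P_t$, with $w_0^*:=0$.

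**Lemma 8** *With probability at least $1-\delta/2$, the iterates of SSA satisfy*
$$P_t(w_t)-P_t(w_t^*)\le\eta^2|w_t^*|^2\qquad\text{for }0\le t\le T.\tag{19}$$

*Proof* A history $(s_1,\dots,s_t)$ determines $P_i$ and $w_i^*$ for $i\le t$. Together with $G_1$, it determines $w_i=\mathrm{SP}(P_i)$. Call the history *accurate* if the inequality in (19) holds at all its indices.

Define a reference process by running Step 4 with $w_i^*$ in place of $w_i$. Its history is independent of $G_1$. By Lemma 7, applied conditionally on that history, it is accurate with probability at least $1-\delta/4$.

Now fix $G_1$ and an accurate history of length $t-1$. We compare the two laws of $s_t$. By (5) and (13), for $i<t$,
$$\|A(x(w_i)-x(w_i^*))\|\le2\eta|w_i^*|,\qquad \big||w_i|-|w_i^*|\big|\le\eta|w_i^*|.\tag{20}$$
Let $r:=T^{-3}\max_{i<t}|w_i^*|$ be the reference radius, and put $\gamma:=2\eta T^3$. The two centers are the same convex combination of the points $Ax(w_i)$ and $Ax(w_i^*)$, respectively. Hence the centers differ by at most $\gamma r$, and so do the radii.

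If $r=0$, the laws coincide. Otherwise, the two balls contain a common ball of radius $(1-2\gamma)r$, and both have radius at most $(1+\gamma)r$. The total variation distance is therefore at most
$$1-\Big(\frac{1-2\gamma}{1+\gamma}\Big)^m\le3m\gamma\le\frac\delta{4T},$$
where we used (9) and $m\le n$.

For each $G_1$, couple the two processes maximally at every step while their histories agree. The probability that they first separate after an accurate common history is at most $\delta/4$. If this does not happen and the reference history is accurate, the two histories coincide and (19) holds. □

**Lemma 9** *Suppose that (19) holds. For every $w^\circ$ such that $u:=x(w^\circ)$ has $F(u)<\infty$,*
$$F(x_T)-F(u)\le\frac{288|w^\circ|^2+4(F(u)-F^*)}{T^2}.$$

*Proof* Put $R:=\max_{t\le T}|w_t^*|$. Since $\phi$ is convex with $1$-Lipschitz gradient,
$$\ell_t(x)\le F(x)\le\ell_t(x)+\tfrac12\|Ax-s_t\|^2.\tag{21}$$
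By Step 4 and (20), $Ax_t-s_t$ is the sum of $\alpha_tA(x(w_t)-x(w_{t-1}))$ and a vector of norm at most $(1+\eta)T^{-3}R$. Passing through $w_{t-1}^*$ and using (5), (13) and (19), we get
$$\|A(x(w_t)-x(w_{t-1}))\|^2\le8D(w_t,w_{t-1}^*)+8\eta^2R^2.$$
Since $\Lambda_t\alpha_t^2\le\frac18$ and $\Lambda_t\le T^2/16$, it follows that
$$\frac{\Lambda_t}2\|Ax_t-s_t\|^2\le D(w_t,w_{t-1}^*)+\eta^2R^2+\frac{R^2}{8T^4}.$$
By (21) and the convexity of $\ell_t$, with $\Lambda_0F(x_0)$ read as $0$,
$$\Lambda_tF(x_t)\le\Lambda_{t-1}F(x_{t-1})+a_t\ell_t(x(w_t))+D(w_t,w_{t-1}^*)+\eta^2R^2+\frac{R^2}{8T^4}.$$
On the other hand, (5) for $P_{t-1}$ and (19) give
$$a_t\ell_t(x(w_t))+D(w_t,w_{t-1}^*)\le P_t(w_t^*)-P_{t-1}(w_{t-1}^*)+\eta^2R^2.$$
Summing and using $\eta\le1/(24T^4)$, we obtain $\Lambda_tF(x_t)\le P_t(w_t^*)+R^2/(4T^2)$.

By (5) and (21), we also have $P_t(w_t^*)+D(w^\circ,w_t^*)\le P_t(w^\circ)\le|w^\circ|^2+\Lambda_tF(u)$. Therefore
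$$\Lambda_t\big(F(x_t)-F(u)\big)+D(w^\circ,w_t^*)\le|w^\circ|^2+\frac{R^2}{4T^2}\qquad(1\le t\le T).\tag{22}$$
It remains to bound $R$. Put $\Delta:=F(u)-F^*$. From (13), (22) and $F(x_t)\ge F^*$,
$$R\le2|w^\circ|+\tfrac T4\sqrt\Delta+\tfrac12R,$$
so $R^2\le32|w^\circ|^2+\frac12T^2\Delta$. Insert this in (22) with $t=T$, and use $\Lambda_T\ge T^2/32$. □

### 5.1 Convergence rate

We return to the original data. In particular, $\lambda_{k+1}$ refers to the matrix in (1).

**Theorem 1** *Suppose that (H1) and (H2) hold, and let $x^*$ be any minimizer of (1). For $K,T\ge1$, SSA uses*
$$O\big(K+(k+T)\log(nT/\delta)\big)$$
*products. With probability at least $1-\delta$, its output satisfies*
$$F(\hat x)-F(u)\le\frac C{T^2}\Big[\lambda_{k+1}\big(\sigma_k(u)^2+2^{-K}\|x^*\|^2\big)+F(u)-F^*\Big]\tag{23}$$
*simultaneously for all $u$ with $F(u)<\infty$. In particular, $T=k$ and $K=\lceil k\log_2n\rceil$ give (4) with $O(k\log(n/\delta))$ products.*

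*Proof* The number of products is at most $O(k\log(n/\delta))+2d+2K+T(2J+3)$. By Lemmas 2, 3 and 8, the total probability that one of (7), (8) and (19) fails is at most $\delta$. If (8) holds with $L=0$, the deflated matrix vanishes and Step 1 returns a minimizer.

Otherwise, let $A$ denote the deflated matrix for the rest of this proof. Given $u$, the vector $u^{[k]}-\bar x$ is supported in some set $S$ of size $2k$. Let $y^\circ$ have this vector as its block $S$ and zeros elsewhere, and put $z^\circ:=u-u^{[k]}$. Then $x(w^\circ)=u$, and (7) and (12) give
$$|w^\circ|^2\le2\|A(u^{[k]}-\bar x)\|^2+L\sigma_k(u)^2.$$
Now (23) follows from Lemmas 5 and 9, since $\|Ax^*\|^2\le L\|x^*\|^2$ and $L\le8\lambda_{k+1}$. None of the events used depends on $u$. Taking $u=x^*$ gives (4). □

*Remark 1* The second stage uses only that $\phi$ is convex with $1$-Lipschitz gradient. Consider $F(x)=\phi(Ax)+h(x)$ for any such known $\phi$, for example the logistic loss. Assume (H1), (H2), the existence of a minimizer, and a known positive bound $L\ge\|A\|^2$. Omit the deflation and take $\bar x=0$. Lemmas 2, 8 and 9 then give, with probability at least $1-\delta$,
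$$F(\hat x)-F^*\le C\big(\|Ax^*\|^2+L\sigma_k(x^*)^2\big)/T^2.$$

## 6 Optimality

### 6.1 A lower bound for randomized methods

To match (4), we need hard instances whose dimension is proportional to the number of products.

**Theorem 2** *Let $N\ge1$, $l:=22(N+1)$ and $\nu,\rho>0$. There is $\mu_0>0$ with the following property. For every $\mu\in[0,\mu_0]$ and every randomized method with $N$ products, there is an instance of (1)–(2) with $m=n=l$, $\|A\|^2\le\nu$ and $\|x^*\|\le\rho$ on which*
$$F(\hat x)-F^*\ge c\nu\rho^2/N^2$$
*with probability at least $4/5$.*

*Proof* Let $Z$ be an $l\times l$ standard Gaussian matrix, with first row $a^\top$ and remaining rows $Y$. Let $\theta$ be a unit vector spanning $\ker Y$. Put
$$A:=\frac{\sqrt\nu}{4\sqrt l}Z,\qquad b:=\frac{\sqrt\nu}{4\sqrt l}\cdot\frac\rho{30}e_1,\qquad x^\circ:=A^{-1}b=\frac{\rho\,\theta}{30\langle a,\theta\rangle}.$$

Fix the random choices of the method and reveal $a$ to it, so that its queries become queries to $Y$. Count $\hat x$ as a last right query. After each right query $v$, also reveal the answer to the left query $Yv$. At any stage, let $V$ and $U$ be the spans of the right and left queries. Then $YV\subseteq U$, and both spans have dimension at most $N+1$.

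Conditionally on the history, the block $\Pi_{U^\perp}Y\Pi_{V^\perp}$ is a standard Gaussian map from $V^\perp$ to $U^\perp$. This follows by induction, since in suitable orthonormal bases each query reveals at most one row or column of the block (see also [19]).

The subspace $W:=\{z\in V^\perp:\Pi_UYz\in YV\}$ is determined by the history and has dimension at least $l-2(N+1)=20(N+1)$. Since $YV\subseteq U$,
$$X:=\Pi_{V^\perp}\ker Y=\{z\in V^\perp:Yz\in YV\}=\{z\in W:\Pi_{U^\perp}Yz=0\}.$$
Thus $\dim X\le1$, and the conditional law of $X$ is invariant under orthogonal transformations of $W$. For the next unit vector $v\perp V$ added to $V$, we obtain
$$\mathbb E\big[\langle v,\theta\rangle^2\mid\text{history}\big]\le\mathbb E\big[\|\Pi_Xv\|^2\mid\text{history}\big]\le\frac1{20(N+1)}.$$
At the end, $\mathbb E\|\Pi_V\theta\|^2\le\frac1{20}$ and $\hat x\in V$. By Markov's inequality, with probability at least $0.9$,
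$$\|\hat x-x^\circ\|^2\ge\tfrac12\|x^\circ\|^2.\tag{24}$$

We use the standard estimates $\Pr(\|Z\|>4\sqrt l)\le e^{-2l}$ and $\Pr(\|Z^{-1}\|\ge\sqrt l/t)\le t$; see [17]. With probability at least $0.95$, they give $\|A\|^2\le\nu$ and $\|Av\|\ge\varsigma\|v\|$ for all $v$, where $\varsigma:=\sqrt\nu/(100l)$. Also, $\langle a,\theta\rangle$ is standard normal, so $\rho/90\le\|x^\circ\|\le2\rho/3$ with probability at least $0.95$.

Suppose that these events and (24) hold, and put $\mu_0:=\varsigma^2\rho/(720\sqrt l)$. Then
$$\tfrac12\varsigma^2\|x^*-x^\circ\|^2\le F^*\le\mu\sqrt l\,\|x^\circ\|\le\tfrac18\varsigma^2\|x^\circ\|^2.$$
Hence $\|x^*\|\le\frac32\|x^\circ\|\le\rho$. By (24), $F(\hat x)-F^*\ge\frac18\varsigma^2\|x^\circ\|^2\ge c\nu\rho^2/N^2$. All the events hold together with probability at least $4/5$, so averaging over $Z$ yields a fixed instance. □

### 6.2 The minimax rate

Let $(\rho_j)_{j\ge0}$ and $(\nu_j)_{j\ge1}$ be positive nonincreasing sequences. Consider the instances of (1)–(2) with $n$ columns, $m\le n$ and $\mu>0$ for which $\lambda_j\le\nu_j$ for all $j$, and some minimizer satisfies $\sigma_j(x^*)\le\rho_j$ for all $j$. Let $\mathcal E_N$ be the infimum of the errors that a randomized method with $N$ products can guarantee, with probability at least $2/3$, on every instance of this class.

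**Theorem 3** *There is an absolute constant $c_0>0$ such that, if $n\ge l:=22(N+1)$ and $k:=\lfloor c_0N/\log n\rfloor\ge1$, then*
$$c\,\frac{\nu_l\,\rho_l^2}{N^2}\ \le\ \mathcal E_N\ \le\ C\,\frac{\nu_{k+1}\big(\rho_k^2+n^{-k}\rho_0^2\big)}{k^2}.$$
*Under the same conditions on $n$ and $N$, the class defined instead by $\|A\|^2\le L$ and $\|x^*\|_p\le R$, with $0<p\le2$, satisfies*
$$c_p\,LR^2N^{-1-2/p}\ \le\ \mathcal E_N\ \le\ C_p\,LR^2\Big(\frac{\log n}N\Big)^{1+2/p},$$
*where $c_p,C_p>0$ depend only on $p$.*

*Proof* The first upper bound is (4) with $\delta=1/3$. For the lower bound, apply Theorem 2 with $\nu=\nu_l$ and $\rho=\rho_l$, and append zero columns. The resulting instance belongs to the class, because the sequences are nonincreasing and $\lambda_j=\sigma_j(x^*)=0$ for $j>l$.

If $\|x\|_p\le R$, every entry outside the $k$ largest has modulus at most $Rk^{-1/p}$. Hence $\sigma_k(x)^2\le R^2k^{1-2/p}$. Since $\|x\|\le R$ and $n^{-k}\le C_pk^{1-2/p}$, the second upper bound follows from (4). For the second lower bound, take $\nu=L$ and $\rho=Rl^{1/2-1/p}$ in Theorem 2, and use $\|x\|_p\le l^{1/p-1/2}\|x\|$ on $\mathbb R^l$. □

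For example, if $\rho_j=(j+1)^{-\alpha}$ and $\nu_j=j^{-\beta}$ with $\alpha,\beta\ge0$, the optimal error is $N^{-2-2\alpha-\beta}$ up to powers of $\log n$. The gains from acceleration, compressibility and spectral decay multiply.

### 6.3 A lower bound for deterministic methods

**Theorem 4** *Let $N\ge2$, $L,R>0$ and $\mu\ge0$. For every deterministic method with $N$ products, there is an instance of (1)–(2) with $m\le n=O(N\log N)$, $\|A\|^2\le L$ and a $1$-sparse minimizer of norm $R$, on which*
$$F(\hat x)-F^*\ge\frac{cLR^2}{N^3\log^2N}.$$

*Proof* Put $N':=N+1$ and treat $\hat x$ as right query number $N'$. Let $m:=2N'+1$, and let $n$ be the least positive integer with $n>5N'\ln(n+1)$. Rescaling changes only the value of $\mu$, so we may assume $L=9n^2$ and $R=1$. Fix a unit vector $o_0\in\mathbb R^m$ and put $b:=(1+\mu)o_0$. Write $\mathbf 1$ for the vector of ones.

We build $A$ while answering the queries. Start with $V_0=\{0\}$, $g_0=u_0=0$ and $\mathcal I=\emptyset$. At query $t$, do the following.

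1. Let $V_t$ be spanned by $V_{t-1}$, $u_{t-1}$ and, for a right query, the query vector.
2. While some $v\in V_t$ has $\|v\|_\infty>\|v_{\mathcal I}\|$, add to $\mathcal I$ an index at which $|v_i|$ is largest.
3. Now $|\langle\mathbf 1,v\rangle|\le n\|v_{\mathcal I}\|$ on $V_t$. Choose $g_t\in\mathbb R^{\mathcal I}$ with $\|g_t\|\le n$ and $g_t-\mathbf 1\perp V_t$. Put $u_t:=g_t-g_{t-1}$, so that $u_t\perp V_{t-1}$.
4. Choose a unit vector $o_t$ orthogonal to $o_0,\dots,o_{t-1}$ and to all left queries so far. Answer according to $A_t:=o_0\mathbf 1^\top+\sum_{j=1}^to_ju_j^\top$.

By these orthogonality relations, $A:=A_{N'}$ reproduces every answer. Since $u_t\in V_{t+1}$, the vectors $u_t$ with indices of the same parity are mutually orthogonal. Thus $\|A\|^2\le n+2(2n)^2\le L$.

Next we bound $|\mathcal I|$. On $V:=V_{N'}$, which has dimension at most $2N'$, consider the quadratic form $Q(v):=\|v_{\mathcal I}\|^2+\|v\|^2/n$. When Step 2 adds an index $i$, its witness $v$ satisfies $v_i^2\ge Q(v)/2$. Hence $\det Q$ grows by a factor of at least $3/2$. Its total growth is at most $(n+1)^{2N'}$, so $|\mathcal I|\le5N'\ln(n+1)<n$.

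Choose $i\notin\mathcal I$. Then $Ae_i=o_0$ and $F(e_i)=\mu+\mu^2/2$. For any $x$, put $s:=\langle\mathbf 1,x\rangle$. Since $\|x\|_1\ge s$,
$$F(x)-F(e_i)\ge\tfrac12(s-1)^2+\tfrac12\sum_{t=1}^{N'}\langle u_t,x\rangle^2.$$
Thus $e_i$ is a minimizer. For $x=\hat x\in V$, we have $\sum_t\langle u_t,\hat x\rangle=\langle g_{N'},\hat x\rangle=s$. The Cauchy–Schwarz inequality gives
$$F(\hat x)-F^*\ge\frac12\Big((s-1)^2+\frac{s^2}{N'}\Big)\ge\frac1{2(N+2)}=\frac{LR^2}{18n^2(N+2)}.$$
Since $n=O(N\log N)$, the proof is complete. □

A $1$-sparse vector of norm $R$ lies in every $\ell_p$ ball of radius $R$. For $p<1$, therefore, the exponent $1+2/p$ of Theorem 3 can be attained only by randomized methods.

## 7 Conclusion

With $O(k\log n)$ randomized products, the $k$ largest entries of the solution and the $k$ largest eigenvalues can both be removed from the FISTA bound, up to an exponentially small term. This holds for every matrix with $m\le n$. It is nearly optimal in high dimension, and no deterministic method achieves it.

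We do not know whether (4) can be attained with polynomial arithmetic, or with gradients of $f$ alone. It is also open whether the factor $\log n$ in the number of products is necessary.
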